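# The Value of Looking $k$ Bubbles Ahead: Order-Optimal Travel-Time Bounds for Safe Second-Order Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter built from collision-free balls, or *bubbles*, may admit a state only if the robot can remain inside one bubble. We ask how much travel time this costs. For a double integrator with Euclidean bounds on acceleration and speed, let $T_k$ be the least rest-to-rest travel time when the robot must always be able to remain inside some union of $k$ bubbles. A braking-distance estimate suggests that $T_j/T_k$ is at most of order $\sqrt{k/j}$. We show that this is false and determine the correct order. For all $1\le j<k$ and in every dimension $n\ge2$, the supremum of $T_j/T_k$ over finite bubble covers and endpoints is, up to absolute constants,
$$\sqrt{k/j}\,\cdot\sqrt{k-j}.$$
In particular, $k$ bubbles can be worth a factor of order $k$ over one bubble, and never more. The upper bound is independent of the dimension and of the number, radii, and overlaps of the bubbles. It fails for general convex cells. We also show that stopping at every change of bubble loses only an absolute factor against the fastest motion certified by single bubbles.

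## I. Introduction

A robot with bounded acceleration is safe only while it has a way to avoid every future collision. A bubble cover of free space makes this easy to certify, because it suffices to exhibit one bubble in which the robot can stay. BubbleCBF [1] is organized in this way. It lifts each bubble to a set of positions and velocities and keeps the state in the union of these sets.

Such a certificate ignores maneuvers that pass through several bubbles. Allowing $k$ bubbles enlarges the safe set but makes it harder to compute, so a designer needs to know what can be gained. In a straight row of equal bubbles, the available braking distance is proportional to $k$, and the speed therefore grows like $\sqrt k$. A cover can also branch, however, and an emergency maneuver need not follow the intended route. A narrow road lined with runaway ramps can be driven much faster than its width suggests.

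We determine the worst-case gain, up to absolute constants, for rest-to-rest motions of a double integrator in a finite cover.

- Raising the budget from $j\ge1$ to $k>j$ bubbles shortens the optimal time by at most a factor $C\sqrt{k(k-j)/j}$, with $C$ absolute. Straight stop-and-go motion is within a factor $Ck$ of the optimum for budget $k$.
- These orders are attained for every pair of budgets and in every dimension $n\ge2$. Thus one additional bubble gains at most a constant factor, whereas doubling the budget from $j$ can gain a factor of order $\sqrt j$.
- If the robot must brake along its own route, the gain is at most $10\sqrt{k/j}$. If bubbles are replaced by arbitrary convex cells, the gain from one cell to two is unbounded.

## II. Related Work

Bubbles appear in the elastic bands of Quinlan and Khatib [2]. They are now used to cover free space from distance queries [3] and to form flight corridors [4], [5]. The closest work to ours is [1], which builds on the treatment of linear constraints in [6]. It proves feasibility, continuity, and invariance for one particular lifted set, and does not study travel time. We compare the largest safe sets that can be assembled from a given number of bubbles at a time, so our bounds do not depend on a choice of barrier function.

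Certifying a state by a safe continuation is the idea behind viability kernels [7], inevitable collision states [8], and backup control barrier functions [9], whose safe sets can also be aggregated [10]. FASTER [11] maintains a stopping trajectory in a sequence of polyhedra, and Covic and Lacevic [12] combine chains of bubbles with emergency stops. We use the same notion of certificate and treat its size as a resource.

Kinodynamic planning approximates the minimum time under prescribed constraints [13], and Karaman and Frazzoli [14] bound the speed of flight through random obstacles. We know of no earlier bound on travel time in terms of certificate size beyond the braking-distance estimate. Our proofs use two standard tools: time scaling of trajectories [15] and the variance bound for distances between points in a ball.

## III. Problem Formulation

The robot obeys
$$\ddot q=u,\qquad \|u\|\le a,\qquad \|\dot q\|\le v_{\max},\qquad q\in\mathbb R^n. \tag{1}$$
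We choose units of length and time so that $a=v_{\max}=1$. A *motion* is a solution of (1) with measurable input. Section V treats more general dynamics.

A *cover* is a finite family of closed Euclidean balls $\mathcal B_1,\dots,\mathcal B_N$ with union $\mathcal B$ and smallest radius $r_{\min}>0$. We make no assumption on overlaps. A set *lies in $k$ bubbles* if it is contained in a union of at most $k$ of them.

A *$k$-escape* from a state is a motion that starts at that state, is defined for all later times, and lies in $k$ bubbles. Let $\mathcal K_k$ be the set of states that have a $k$-escape. This set is control invariant. A motion is *$k$-certified* if all its states belong to $\mathcal K_k$. The escape and its bubbles may change from one instant to the next.

For $k\ge1$, let $T_k(p,p')$ be the infimum of the durations of $k$-certified motions from rest at $p$ to rest at $p'$. Let $T_0(p,p')$ be the corresponding infimum over *stop-and-go* motions, which are concatenations of straight rest-to-rest moves, each inside one bubble. Then
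$$T_0\ge T_1\ge T_2\ge\dots\ge T_N,$$
and $T_N$ is the unrestricted minimum time in $\mathcal B$. Each $T_j$ satisfies the triangle inequality, but need not be symmetric.

**Problem 1** (Value of a larger certificate). For $0\le j<k$, determine the order of the supremum of $T_j(p,p')/T_k(p,p')$ over all covers and all distinct points $p,p'$ in a common connected component of $\mathcal B$.

We write $\bar j=\max\{j,1\}$ throughout.

## IV. Travel-Time Bounds

We first develop three ways of building a $j$-certified motion. We then combine them to solve Problem 1.

### A. Motion Design

The first construction is a straight bang-bang move. If $x$ and $y$ share a bubble and $\|x-y\|\le1$, it gives
$$T_j(x,y)\le2\sqrt{\|x-y\|}\qquad\text{for every }j\ge0. \tag{2}$$
Every point of $\mathcal B$ close enough to $x$ shares a bubble with $x$. Hence
$$\phi:=T_j(p,\cdot)$$
is finite and continuous on the component of $\mathcal B$ that contains $p$.

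The second construction is a *slow replay*. Let $e:[0,\delta]\to\mathbb R^n$ be a motion with speed at most $S$, where $\delta\le S$. Move a parameter $\theta$ from rest at $0$ to rest at $\delta$, using $\ddot\theta=1/(2S)$ and then $\ddot\theta=-1/(2S)$. This takes time $\sqrt{8S\delta}$, and
$$\dot\theta^2\le\frac{\delta}{2S},\qquad \Big\|\frac{d^2}{dt^2}e(\theta)\Big\|\le\dot\theta^2+S|\ddot\theta|\le1. \tag{3}$$
Thus $e\circ\theta$ is a rest-to-rest motion along the same arc.

**Lemma IV.1** (Following an arc). *Let $0\le j<k$. Suppose that a motion $e:[0,\delta]\to\mathcal B$ lies in $k$ bubbles and has speed at most $S$, where $\delta\le S$ and $S\delta\le1$. Then both $T_j(e(0),e(\delta))$ and $T_j(e(\delta),e(0))$ are at most $5\sqrt{S\delta k/\bar j}$.*

*Proof.* We claim that $[0,\delta]$ splits into at most $2\lceil k/\bar j\rceil-1$ intervals, on each of which either the arc lies in $\bar j$ bubbles or its endpoints share a bubble.

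We use induction on the number of bubbles. If the arc meets at most $\bar j$ of them, one interval suffices. Otherwise, order them by the time of their first visit. Let $t'$ be the last time at which $e$ is in one of the first $\bar j$, and let $t$ be the time of the first visit to that bubble. Then $e([0,t])$ lies in the first $\bar j$ bubbles, and $e(t),e(t')$ share a bubble. If $t'<\delta$, then $e([t',\delta])$ lies in the other $k-\bar j$ bubbles, because they are closed. This proves the claim.

An interval of length $\delta'$ costs at most $\sqrt{8S\delta'}$. If its endpoints share a bubble, as always happens for $j=0$, this follows from (2). Otherwise use the slow replay, which serves as its own escape. There are at most $3k/\bar j$ intervals, so the Cauchy–Schwarz inequality bounds the total by $\sqrt{24S\delta k/\bar j}$. The same argument applies to the reversed motion. ∎

The third construction passes between nearby bubbles. It is the only step of the upper bound that needs the cells to be round.

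**Lemma IV.2** (Three large bubbles). *Let $0<R\le1/2$. Suppose that three points are within distance $R/7$ of a point $z$, and that each belongs to a bubble of radius at least $R$. Then two of them, $x$ and $y$, satisfy $T_j(x,y),\,T_j(y,x)\le4\sqrt{2R}$ for every $j\ge0$.*

*Proof.* Shrink each bubble toward its point until its radius is $R$. The new centers $c_1,c_2,c_3$ are within $8R/7$ of $z$, so
$$\sum_{i<i'}\|c_i-c_{i'}\|^2\le3\sum_i\|c_i-z\|^2\le\tfrac{576}{49}R^2<12R^2.$$
Two of the shrunken balls therefore intersect. Apply (2) twice, passing through a common point. ∎

### B. Worst-Case Analysis

The braking-distance estimate is valid when the robot brakes along its own route.

**Proposition IV.3** (Braking on the route). *Let $0\le j<k$, and let $q$ be a rest-to-rest motion in $\mathcal B$ from $p$ to $p'$ of duration $T$. Suppose that, at every time $t$, the next $\|\dot q(t)\|^2/2$ units of its path lie in $k$ bubbles. Then $T_j(p,p')\le10\sqrt{k/\bar j}\;T$.*

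*Proof.* Put $\psi=\phi\circ q$ and $L=10\sqrt{k/\bar j}$. Fix $t<T$ and let $s=\|\dot q(t)\|$.

If $s>0$, take $\delta=s/3$ and $S=4\delta$. Stopping takes time at least $s$, so $t+\delta\le T$. On $[t,t+\delta]$ the speed is at most $S$, and the arc has length at most $S\delta<s^2/2$. Lemma IV.1 gives $\psi(t+\delta)-\psi(t)\le L\delta$. If $s=0$, the same inequality follows from (2) for small $\delta>0$.

Since $\psi$ is continuous, there is a last time at which $\psi(t)\le Lt$. By the above, this time is $T$. ∎

When escapes may leave the route, the bound acquires a second factor.

**Theorem IV.4** (Upper bound). *For every dimension, every cover, all $p,p'\in\mathcal B$, and all $0\le j<k$,*
$$T_j(p,p')\le C\sqrt{\frac{k(k-j)}{\bar j}}\;T_k(p,p'),$$
*where $C$ is an absolute constant. One may take $C=2100$.*

*Proof sketch.* The complete argument is in Appendix A. We follow a $k$-certified motion and examine the short intervals on which $\phi$ rises quickly. On each of them, some escape uses more than $j$ bubbles almost immediately, since otherwise a slow replay would be $j$-certified. Fewer than $k-j$ bubbles remain for that escape. It must therefore spend a fixed fraction of the following time in large bubbles while it is still close to the route. By Lemma IV.2, at most two escapes with well-separated values of $\phi$ can do so at once. ∎

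**Theorem IV.5** (Matching lower bound). *There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $0\le j<k$, there are a cover in $\mathbb R^n$ with $O(k(k-j))$ bubbles and points $p\ne p'$ such that $T_k(p,p')<\infty$ and*
$$T_j(p,p')\ge c\sqrt{\frac{k(k-j)}{\bar j}}\;T_k(p,p').$$
*The cover can be chosen so that every nonempty intersection of bubbles has an interior point.*

*Proof.* See Appendix B. ∎

The construction is a narrow road with parabolic ramps. Neighboring ramps merge in a binary hierarchy. They merge early enough that few bubbles cover each ramp, and late enough that they offer no useful shortcut.

Together, the theorems solve Problem 1 for $n\ge2$. For $n=1$, every $k$-certified motion satisfies the hypothesis of Proposition IV.3, and a long row of small equal bubbles attains the order $\sqrt{k/\bar j}$.

## V. Application to Safe Robot Navigation

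Consider a filter whose safe set is a union of sets $\mathcal S_i\subseteq\mathcal B_i\times\mathbb R^n$, as in [1]. If each $\mathcal S_i$ is control invariant for (1), then this union is contained in $\mathcal K_1$. Theorem IV.4 with $j=0$ and $k=1$ shows that no choice of barriers, gains, or nominal controller beats optimal stop-and-go motion by more than an absolute factor. Theorem IV.5 gives covers on which every such filter loses a factor of order $k$ against $k$-bubble certificates.

Large gains require large covers. Proposition IV.3 with $k=N$ shows that a ratio $T_j/T_k=\gamma>1$ needs $N\ge\gamma^2\bar j/100$. The number of bubbles in Theorem IV.5 is therefore of the least possible order whenever the asserted ratio exceeds one.

The bounds extend to fully actuated systems with enough control authority.

**Corollary V.1** (Control-affine dynamics). *Replace (1) by $\ddot q=f(q,\dot q)+G(q,\dot q)u$, with $f,G$ continuous, $u$ in a compact set $\mathcal U$, and the same speed limit. Suppose that, at every admissible state over $\mathcal B$, the set $f+G\,\mathcal U$ contains the centered ball of radius $a_1>0$ and is contained in the centered ball of radius $a_2$. Then Theorem IV.4 holds with constant $C\sqrt{a_2/a_1}$. If the inclusions hold at all positions, Theorem IV.5 holds with constant $c\sqrt{a_1/a_2}$.*

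*Proof.* Let $T_k^{(a)}$ denote the time for (1) with acceleration bound $a$. The inclusions, Filippov's measurable selection lemma, and uniform slowing of motions and escapes give
$$T_k^{(a_2)}\le T_k\le T_k^{(a_1)}\le\sqrt{a_2/a_1}\;T_k^{(a_2)}.$$
Apply the two theorems with $a=a_2$. ∎

In contrast, no bound of this kind holds for general convex cells.

**Proposition V.2** (Convex cells). *If bubbles are replaced by compact convex subsets of the plane, then $T_1/T_2$ is unbounded.*

*Proof.* Let $p_l$ be the point of the unit circle at angle $l/m$, for $0\le l\le m$. Take as cells the convex hulls of the $m$ arcs between consecutive points, and the unit segments that leave each $p_l$ along the forward tangent. These segments are pairwise disjoint and meet the disc only at the points $p_l$.

Following the circle from $p_0$ to $p_m$ with tangential acceleration $\pm1/2$ takes time less than $3$. This motion is $2$-certified, because the robot can brake along the next tangent segment.

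Any motion from $p_0$ to $p_m$ must cross all $m$ arc cells, each of diameter between $0.9/m$ and $1/m$. Away from the points $p_l$, a $1$-certified state in such a cell has speed at most $\sqrt{2/m}$. Hence $T_1(p_0,p_m)\ge\sqrt m/2$. ∎

## VI. Conclusions

For rest-to-rest motion of a double integrator in dimension at least two, raising the certificate budget from $j\ge1$ to $k>j$ bubbles is worth a factor of order $\sqrt{k(k-j)/j}$ in the worst case. The excess over the braking-distance estimate comes from escapes that leave the route. The constants are not optimized, so the results describe scaling and do not predict the gain on a particular map. The best constants, the gain on randomly grown covers, and differential-drive robots with bounded turning rate are not treated here.

## Appendix

### A. Proof of Theorem IV.4

Let $q$ be a $k$-certified rest-to-rest motion from $p$ to $p'$ of duration $T>0$, kept at rest after time $T$. Put
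$$d=k-j,\qquad\psi=\phi\circ q,\qquad\eta=\min\{1,T,\sqrt{r_{\min}}\},\qquad s(t)=\max\{\|\dot q(t)\|,\eta\}.$$
The function $s$ is $1$-Lipschitz and at most $\min\{1,T\}$. We must bound $\psi(T)$.

Set $t_1=0$. Given $t_i$, define
$$s_i=s(t_i),\qquad \tau_i=\frac{s_i}{100d},\qquad R_i=40\tau_i^2,\qquad g_i=s_i\sqrt{\frac{k}{\bar jd}}=100\,\tau_i\sqrt{\frac{kd}{\bar j}}.$$
If $\psi(T)<\psi(t_i)+4g_i$, stop and set $M=i$. Otherwise, let $t_{i+1}$ be the last time in $[0,T]$ at which $\psi=\psi(t_i)+4g_i$. The times increase, and $\psi\ge\psi(t_i)$ on $[t_i,T]$. The process ends because $s_i\ge\eta$. Consequently,
$$\psi(T)\le400\sqrt{kd/\bar j}\;\sum_{i=1}^M\tau_i. \tag{4}$$

Call $i<M$ *steep* if $t_{i+1}<t_i+\tau_i$. The other indices, including $M$, contribute at most $1.01T$ to the sum in (4).

In Steps 1–3, fix a steep $i$ and put $S=1.03s_i$. During $[t_i,t_i+3\tau_i]$, the velocity of $q$, and of any escape that leaves $q$ in this interval, is within $0.03s_i$ of $\dot q(t_i)$. All these speeds are therefore at most $S$.

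**Step 1: Some escape uses more than $j$ bubbles early.** Let $\beta$ be the first time after $t_i$ at which $\psi=\psi(t_i)+g_i$. Then $\beta<t_i+\tau_i$. For each $t\in[t_i,\beta]$, choose a $k$-escape $e_t:[t,\infty)\to\mathcal B$ from the state of $q$ at time $t$. We claim that one of the arcs $e_t([t,t+\tau_i/2])$ does not lie in $j$ bubbles.

This is immediate for $j=0$. Suppose that it fails for some $j\ge1$, and consider the slow replay of $q$ on $[t_i,\beta]$. By (3), its states have the form $(q(t),\lambda\dot q(t))$ with $\lambda\ge0$ and $\lambda^2\le\tau_i/(2S)$.

From such a state, follow $e_t(t+\vartheta)$ with $\vartheta(0)=0$, $\dot\vartheta(0)=\lambda$, and $\ddot\vartheta=-1/(2S)$ until it stops, and then remain at rest. This is a motion, by the estimate in (3). It stops at $\vartheta=S\lambda^2\le\tau_i/2$, so it is a $j$-escape. The replay is thus $j$-certified, which gives the contradiction
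$$g_i=\psi(\beta)-\psi(t_i)\le\sqrt{8S\tau_i}<0.3\,s_i/\sqrt d<g_i.$$

Let $t_i^*$ be a time provided by the claim, and let $e^i$ be its escape. Put $J_i=[t_i^*,t_i^*+2\tau_i]$, which is contained in $[t_i,t_i+3\tau_i]$.

**Step 2: The value of $\phi$ changes little on this escape.** We have $\psi(t_i)\le\psi(t_i^*)\le\psi(t_i)+g_i$. For $t\in J_i$, Lemma IV.1 gives
$$|\phi(e^i(t))-\psi(t_i^*)|\le5\sqrt{2S\tau_ik/\bar j}\le g_i.$$
Hence
$$\psi(t_i)-g_i\le\phi(e^i(t))\le\psi(t_i)+2g_i\qquad(t\in J_i). \tag{5}$$

**Step 3: The escape spends time in large bubbles.** Let $E_i$ be the closed set of times $t\in J_i$ at which $e^i(t)$ belongs to a bubble of radius at least $R_i$. We show that its measure satisfies
$$|E_i|\ge\tau_i/2. \tag{6}$$
If $s_i=\eta$, then $R_i\le r_{\min}$ and $E_i=J_i$.

Otherwise $s_i=\|\dot q(t_i)\|$, and $e^i$ advances in the direction of $\dot q(t_i)$ at rate at least $0.97s_i$ throughout $J_i$. Call a bubble *small* if its radius is less than $R_i$. All visits to one small bubble during $J_i$ fit in an interval of length
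$$\frac{2R_i}{0.97s_i}\le\frac{\tau_i}{d}.$$
Of the at most $k$ bubbles that cover $e^i$, at least $j+1$ are visited by time $t_i^*+\tau_i/2$. Within $J_i$, the small ones among these are not visited after $t_i^*+\tau_i/2+\tau_i/d$. There are at most $d-1$ other bubbles. Therefore
$$|J_i\setminus E_i|\le\frac{\tau_i}2+\frac{\tau_i}d+(d-1)\frac{\tau_i}d=\frac{3\tau_i}2,$$
which proves (6).

**Step 4: No time belongs to three of the sets $E_i$.** Suppose that $t$ does. For each of the three indices, $|s(t)-s_i|\le0.03s_i$. The three values $s_i$ thus differ by a factor less than $1.07$.

Let $R$ be the least of the three values $R_i$. The motions $e^i$ and $q$ have the same state at time $t_i^*$, so
$$\|e^i(t)-q(t)\|\le(t-t_i^*)^2\le4\tau_i^2=\frac{R_i}{10}\le\frac{1.07^2R}{10}<\frac R7.$$
By Lemma IV.2, two of the indices, $i<i'$, satisfy
$$\phi(e^{i'}(t))-\phi(e^i(t))\le4\sqrt{2R}\le36\tau_i\le0.36g_i.$$
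Combining this with (5) yields
$$\psi(t_{i'})\le\psi(t_i)+2.36g_i+g_{i'}<\psi(t_i)+4g_i.$$
This contradicts the construction of the times $t_i$.

All the sets $E_i$ lie in $[0,1.03T]$. By (6) and Step 4, the steep indices contribute at most $4.12T$ to the sum in (4). The whole sum is at most $5.13T$, and so $\psi(T)\le2100\sqrt{kd/\bar j}\;T$. Taking the infimum over $q$ completes the proof. ∎

### B. Proof of Theorem IV.5

We first treat $n=2$ and $j\ge1$. Fix an integer $m\ge1$, and put $\Delta=1/m$ and $\ell_\nu=8^\nu\Delta$ for integers $\nu\ge0$. For a point $(x,y)$, define
$$h=2\sqrt{\max\{y,0\}},\qquad\xi=x-h.$$
In the upper half-plane, the level curves of $\xi$ are half-parabolas. They are tangent to the $x$-axis and have curvature at most $1/2$. We use four kinds of curves.

- The *road* is the segment $[0,(m+\frac12)\Delta]\times\{0\}$.
- For $0\le l\le m$, *ramp* $l$ is $\{y\ge0,\ \xi=(l+\frac12)\Delta,\ h\le1\}$.
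- For $l\in\mathbb Z$, *wall* $l$ is $\{\xi=l\Delta,\ \Delta/4\le h\le8\ell_\nu\}$, where $2^\nu$ is the largest power of two dividing $l$. Wall $0$ has no upper end.
- *Gate* $l$ is the downward vertical ray from the lower end of wall $l$. Its abscissa is $x_l=(l+\frac14)\Delta$.

The endpoints are $p=(x_0,0)$ and $p'=(x_m,0)$, which are at distance $1$. We cover the road and the ramps by discs with two properties:

**(P1)** No disc meets a wall.

**(P2)** For every $\nu\ge0$, a disc that meets $\{h\le8\ell_\nu\}$ has diameter less than $2^\nu\Delta\ell_\nu$.

**Step 1: Each ramp is covered by $O(m)$ discs that also miss the gates.** Consider first the part of a ramp with $h\le2\Delta$. After the scaling $(x,y)\mapsto(x/\Delta,y/\Delta^2)$ and an integer horizontal translation, it lies in a fixed compact arc. The gates and walls lie in a fixed closed set disjoint from that arc, obtained by extending every wall indefinitely. The unscaled distance is therefore at least $c_1\Delta^2$ for an absolute $c_1\in(0,1]$. This part of the ramp has length $O(\Delta)$, so $O(m)$ discs of radius $c_1\Delta^2/3$ centered on it suffice. They satisfy (P1) and (P2).

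Next, let $z$ be a ramp point with $H:=h(z)\in[2\Delta,1]$. Choose $\nu\ge0$ with $2\ell_\nu\le H<16\ell_\nu$, and put
$$R=2^\nu\Delta H/100,\qquad\mu=\Delta H/100.$$
Let $U$ be the disc of radius $3R$ about $z$. Since $3R\le0.015H^2$, on $U$ we have
$$h>H/2\ge\ell_\nu,\qquad\|\nabla\xi\|=\sqrt{1+4/h^2}\le5/H.$$
Thus $U$ meets no gate, and every wall that it meets has $\xi\in2^\nu\Delta\mathbb Z$. The value $\xi(z)$ is at distance at least $\Delta/2$ from this lattice. On at least one side, the next lattice point is at distance at least $2^\nu\Delta/2$.

Place a disc of radius $R$ tangent to the ramp at $z$ on that side. It stays on that side, because the radius of curvature of the parabola is at least $2>R$. Enlarge its radius to $R+\mu$. The enlarged disc lies in $U$. On it, $\xi$ differs from $\xi(z)$ by at most $15R/H<2^\nu\Delta/2$ on the chosen side, and by at most $5\mu/H<\Delta/2$ on the other. This proves (P1).

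The diameter of this disc is at most $4R<2^\nu\Delta\ell_\nu$. Since $h>\ell_\nu$ on it, the disc can meet $\{h\le8\ell_{\nu'}\}$ only if $\nu'\ge\nu$. This proves (P2).

A ramp point at arc length $\sigma$ from $z$ is at distance at most
$$\sqrt{R^2+\sigma^2}+\sigma^2/4\le R+\sigma^2/R$$
from the center of the disc. The disc therefore covers the ramp up to arc length $\sqrt{R\mu}\ge2^{\nu/2}\Delta\ell_\nu/50$ from $z$. The part of the ramp with a given $\nu$ has length at most $16\ell_\nu$, so it needs at most $1+800\cdot2^{-\nu/2}m$ discs. At most $m$ values of $\nu$ occur, and the total is $O(m)$.

**Step 2: The road.** For $0\le l\le m$, let $Q_l=\{|x-x_l|\le\epsilon,\ |y|\le\epsilon\}$. Choose $0<\epsilon\le\Delta^2/200$ so small that these boxes miss all ramp discs.

Cover a neighborhood in the road of $[x_l-\epsilon,x_l+\epsilon]\times\{0\}$ by $j+1$ discs centered on the axis, each of diameter less than $2\epsilon/j$. Cover the rest of the road by discs centered on the axis that have diameter less than $\Delta^2/100$ and miss the boxes. This takes $O(m)$ further discs per length $\Delta$. The walls lie in $\{y\ge\Delta^2/64\}$, so (P1) and (P2) hold.

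The cover has $O(m(j+m))$ discs. It meets the gates only inside the boxes, and it misses the top and bottom sides of each box. All the size and disjointness conditions survive a small increase of the radii. After a sufficiently small increase, every nonempty intersection of discs has an interior point.

**Step 3: A fast motion.** The bang-bang motion from $p$ to $p'$ along the road takes time $2$ and has speed at most $1$. From any of its states with nonzero velocity, coast to the next ramp and follow it with tangential deceleration $1/2$. The normal acceleration is at most $1/2$, and the robot stops within arc length $1$.

This escape meets at most one box. It therefore lies in $j+C_0m$ discs, for an absolute constant $C_0\ge1$. Hence
$$T_k(p,p')\le2\qquad\text{if }k\ge j+C_0m. \tag{7}$$

**Step 4: Every $j$-certified motion is slow.** Fix such a motion from rest at $p$ to rest at $p'$. We use two observations.

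*(a) On any gate, $|\dot x|\le\sqrt\Delta/2$.* The motion can enter a box only through a vertical side. If $\dot x^2>4\epsilon$ at entry, every escape crosses the whole box. This requires more than $j$ discs. Thus $\dot x^2\le4\epsilon$ at each entry, and also at the start. While the motion stays in the box, $\dot x^2\le8\epsilon\le\Delta/4$.

*(b) A curve in $\mathcal B$ that climbs from $h=2\ell_\nu$ to $4\ell_\nu$, or from $4\ell_\nu$ to $8\ell_\nu$, has horizontal extent at least $\ell_\nu$.* Take a subarc that crosses the layer without leaving it. Every wall whose index is divisible by $2^\nu$ spans this layer. By (P1), $\xi$ changes by less than $2^\nu\Delta\le\ell_\nu$ on the subarc. Meanwhile $h$ increases by at least $2\ell_\nu$, and $x=\xi+h$.

Split the motion into legs, ending a leg whenever it reaches a gate different from the last one visited. Consider a leg from gate $l$ to gate $l'$. If $|l-l'|=1$, put $\nu=0$. Otherwise, choose $\nu$ with $2^\nu\le|l-l'|-1<2^{\nu+1}$. In both cases, $2^\nu\ge|l-l'|/2$.

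Let $\Gamma$ be the part of the leg before it first reaches $h=4\ell_\nu$, or the whole leg if it never does. We claim that $\Gamma$ has horizontal extent at least $\ell_\nu$.

If the leg reaches that height, the claim follows from (b). If it does not, then $|l-l'|=1$. Indeed, otherwise a multiple of $2^\nu$ lies strictly between $l$ and $l'$, and its wall and gate together separate the ends of the leg within $\{h\le8\ell_\nu\}$. For adjacent gates, the extent is at least $\Delta=\ell_0$. This proves the claim.

Let $t$ be the duration of $\Gamma$. By (a), $\ell_\nu\le t\sqrt\Delta/2+t^2/2$. Since $\Delta\le\ell_\nu$, it follows that
$$t\ge\sqrt{\ell_\nu}=2^\nu\sqrt{2^\nu\Delta}\ge2^\nu\sqrt\Delta. \tag{8}$$
We also have
$$t\ge2^\nu/\sqrt{2j}. \tag{9}$$
If $j2^\nu\Delta\ge1$, this follows from (8).

Suppose instead that $j2^\nu\Delta<1$, and take a $j$-escape from a state on $\Gamma$. Until it first reaches $h=8\ell_\nu$, it is a connected set in $j$ discs to which (P2) applies. Its diameter up to that time is at most $j2^\nu\Delta\ell_\nu<\ell_\nu$. By (b), it never reaches that height, so the diameter bound holds for the whole escape.

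A motion with initial speed $s$ advances at least $s^2/2$ in its initial direction. The speed on $\Gamma$ is therefore at most $\sqrt{2j2^\nu\Delta\ell_\nu}$. Dividing $\ell_\nu$ by this bound gives (9).

The numbers $|l-l'|$ sum to at least $m$ over all legs. Thus (8) and (9) give
$$T_j(p,p')\ge\frac m2\max\Big\{\frac1{\sqrt m},\frac1{\sqrt{2j}}\Big\}\ge\frac14\sqrt{m+\frac{m^2}j}. \tag{10}$$

**Step 5: Choice of parameters.** Put $d=k-j$, so that $kd/j=d+d^2/j$. If $d<C_0$, this quantity is bounded by an absolute constant, and a single bubble proves the theorem. Otherwise, take $m=\lfloor d/C_0\rfloor\ge d/(2C_0)$. The cover has $O(kd)$ discs, and (7) and (10) give
$$\frac{T_j(p,p')}{T_k(p,p')}\ge\frac1{16C_0}\sqrt{\frac{kd}j}.$$

For $j=0$ and $k\ge2$, use the example for $j=1$ together with $T_0\ge T_1$. The case $j=0$, $k=1$ is immediate.

For $n>2$, replace each disc by the ball with the same center and radius. Planar motions and escapes remain valid. Conversely, orthogonal projection onto the plane sends motions to motions and each ball to its disc, so it preserves certification. Both (7) and (10) therefore continue to hold. ∎
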